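# The Berry-Esseen constant of a wavelet in regression with ρ-mixing linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider equispaced nonparametric regression whose errors form a short-memory linear process. The innovations are assumed stationary, with all moments, and ρ-mixing faster than any power. We ask how far the normal approximation of the wavelet estimator can be improved by the choice of a Lipschitz, rapidly decreasing scaling function. With $N=n/2^m$, the Kolmogorov distance at interior points equals an explicit skewness term of order $N^{-1/2}$ plus $O(N^{-1})$, even for lattice errors. A convolution kernel can cancel the skewness term at all points, but no such wavelet can. Among wavelets with kernel width at most $W$ and variance function at most 4, the smallest constant has exact order $1/W$. We also construct a band-limited wavelet that cancels the term at every dyadic point, where the rate becomes $O(N^{-1})$.

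**MSC:** 60F05; 62G08; 42C40

**Keywords:** wavelet estimator; ρ-mixing; Berry-Esseen bound; linear process; skewness

## 1 Introduction

A Berry-Esseen bound measures the uniform distance between the distribution function of a standardized statistic and the normal one. For wavelet regression estimators, such bounds are known under many kinds of dependence. Li *et al.* [1] treated linear processes with φ-mixing innovations. Ding and Li [2] treated ρ-mixing innovations and obtained rates approaching $n^{-1/6}$. Tang *et al.* [3] and El Alem *et al.* [4] treated negatively dependent errors. For unweighted stationary sums, Jirak [5] obtained the rate $n^{-1/2}$ under physical dependence, and Götze and Hipp [6] obtained Edgeworth expansions under a conditional Cramér condition.

The model in [2] is
$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\tag{1.1}$$
and the estimator, studied by Antoniadis *et al.* [7], is
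$$g_n(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds.\tag{1.2}$$
Here the intervals $A_i\ni t_i$ partition $[0,1]$, $\phi$ is a scaling function, and
$$E_m(t,s)=2^mE_0(2^mt,2^ms),\qquad E_0(x,y)=\sum_{k\in\mathbb Z}\phi(x-k)\phi(y-k).$$

**Definition 1.1** For a sequence $\{e_j\}$, let $\rho(n)$ be the supremum over $k$ of $|\mathrm{corr}(X,Y)|$, where $X\in L^2(\sigma(e_j:j\le k))$ and $Y\in L^2(\sigma(e_j:j\ge k+n))$. The sequence is ρ-mixing if $\rho(n)\to0$.

In [1-4] the wavelet enters the bound only through an unspecified constant. Yet it is the part of the problem that the statistician chooses. Its kernel changes sign, and a convolution kernel $K$ with $\int K^3=0$ removes the skewness of the errors to leading order. This raises the question of the present paper: *can a wavelet do the same, and if not, how close can it come?* We have not found this question in the literature.

Several of our tools are borrowed. The differential equation for the characteristic function follows Tikhomirov [8]. For independent summands, it is known that spread-out weights can replace Cramér's condition; see Albers *et al.* [9] and Klartag and Sodin [10]. The positivity in Theorem 2.2 is an instance of Schur's product theorem [11]. Our constructions start from Meyer's wavelet and exploit the cycles of the doubling map that appear in Cohen's orthonormality criterion; see [12, 13].

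## 2 Assumptions and main results

Let $\lambda_r=\sum_{h_2,\dots,h_r}\mathrm{cum}(e_0,e_{h_2},\dots,e_{h_r})$ be the long-run cumulants of the innovations. We use the following assumptions.

- **(A1)** $\varepsilon_i=\sum_ja_je_{i-j}$ with $\sum_j(1+|j|^{1/2})|a_j|<\infty$. The sequence $\{e_j\}$ is strictly stationary and centered, has all moments, and satisfies $\rho(n)=O(n^{-A})$ for every $A$.
- **(A2)** $a:=\sum_ja_j\ne0$ and $\lambda_2>0$.
- **(A3)** $\phi$ is a real Lipschitz scaling function of an orthonormal multiresolution analysis, $\int\phi=1$, and $|\phi(x)|+|\phi'(x)|\le C_A(1+|x|)^{-A}$ a.e. for every $A$.
- **(A4)** $A_i=[(i-1)/n,i/n]$, $N:=n/2^m\to\infty$, and $2^m\ge n^\alpha$ for some $\alpha>0$.

**Remark 2.1** (A1) and (A4) are stronger than the corresponding assumptions in [2], because we want the exact error. (A2) says that the spectral density of the errors is positive at zero. (A3) covers Meyer's wavelets and all compactly supported Lipschitz wavelets, and it implies $\sum_k\phi(x-k)=1$. No smoothness of the error distribution is assumed.

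Write
$$S_n(t)=\frac{g_n(t)-\mathbb Eg_n(t)}{\sqrt{\mathrm{Var}\,g_n(t)}},\qquad \Delta_n(t)=\sup_z|P(S_n(t)\le z)-\Phi(z)|,\qquad c_e=\frac{|\lambda_3|}{6\sqrt{2\pi}\,\lambda_2^{3/2}}.$$
To the wavelet we attach three continuous 1-periodic functions,
$$v(x)=\int E_0(x,y)^2dy=\sum_k\phi(x-k)^2,\qquad\gamma(x)=\int E_0(x,y)^3dy,\qquad s(x)=\frac{\gamma(x)}{v(x)^{3/2}}.$$
The *variance function* $v$ is positive and has mean 1. Put $V(\phi)=\max v$, and call $B(\phi)=\max|s|$ the *Berry-Esseen constant* of the wavelet. The *width* $w(\phi)$ is the norm on $L^2(\mathbb R)$ of the operator with kernel $(x-y)E_0(x,y)$. It measures the distance over which the estimator smooths.

**Theorem 2.1** *Suppose that (A1)-(A4) hold. Uniformly for $t$ in compact subsets of $(0,1)$,*
$$\Delta_n(t)=c_e\,|s(2^mt)|\,N^{-1/2}+O(N^{-1}).$$
*If $\lambda_4\ne0$, then also $\Delta_n(t)\ge cN^{-1}$ for some $c>0$ and all large $n$.*

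**Theorem 2.2** *Suppose that (A3) holds. Then*
$$\int_0^1\gamma(x)\,dx\ge\frac1{24\pi\,w(\phi)\sqrt{V(\phi)}},\qquad B(\phi)\ge\frac1{24\pi\,w(\phi)V(\phi)}>0.$$
*If $\phi$ is supported in an interval of integer length $L$, then also $\int_0^1\gamma\ge1/(2L-1)$.*

**Corollary 2.1** *Suppose that (A1)-(A4) hold, and let $J\subset(0,1)$ be a compact interval of positive length.*

1. *If $\lambda_3=0$, then $\sup_{t\in J}\Delta_n(t)=O(N^{-1})$.*
2. *If $\lambda_3\ne0$, then $\sqrt N\sup_{t\in J}\Delta_n(t)\to c_eB(\phi)>0$. If $m(n)$ takes every large integer value, then also $\limsup_n\sqrt N\Delta_n(t)=c_eB(\phi)$ for almost every $t$.*

The formula for $B$ gives 1 for the Haar kernel and $3/4$ for the Shannon kernel, so one might expect a universal positive lower bound. There is none, and Theorem 2.2 has the right order in the width.

**Theorem 2.3** *There are absolute constants $C,W_0$ such that, for all $W\ge W_0$,*
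$$\frac1{96\pi W}\le\inf\{B(\phi):\phi\text{ satisfies (A3)},\ w(\phi)\le W,\ V(\phi)\le4\}\le\frac CW.$$

The words "almost every" cannot be removed from Corollary 2.1.

**Theorem 2.4** *There is a scaling function satisfying (A3), with $\hat\phi\in C_c^\infty$, such that $\gamma(0)=0$. For this wavelet, under (A1), (A2) and (A4), $\Delta_n(t)=O(N^{-1})$ at every dyadic rational $t\in(0,1)$, whatever the value of $\lambda_3$.*

**Remark 2.2** The proof of Theorem 2.1 also applies to compactly supported Lipschitz convolution kernels. Those with $\int K=1$ and $\int K^3=0$ therefore give the rate $O(N^{-1})$ at all interior points. Some regularity is needed: for the Haar wavelet, independent random signs and integer $N$, the error has order $N^{-1/2}$ although $\lambda_3=0$.

**Remark 2.3** The wavelets constructed for Theorems 2.3 and 2.4 are band-limited. We do not prove either theorem for compactly supported wavelets.

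## 3 Some lemmas

In Lemmas 3.1-3.3, (A1)-(A4) hold, $N$ is large, and all bounds are uniform for $t$ in a compact subset of $(0,1)$. Write $x=2^mt$ and $K(y)=E_0(x,y)$, and let $\kappa_r$ be the $r$th cumulant of $S_n(t)$.

We first note that, for every $r$ and $A$,
$$|\mathrm{cum}(e_{l_1},\dots,e_{l_r})|\le C_{r,A}\,(1+\max_jl_j-\min_jl_j)^{-A}.\tag{3.1}$$
Indeed, split the indices at their largest gap $h$ and make the two groups independent. Each mixed moment changes by $O(\rho(h))$, and the cumulant becomes zero.

**Lemma 3.1** *We have $S_n(t)=\sum_l\omega_le_l$, where*
$$cN^{-1/2}\le\sup_l|\omega_l|\le C_0N^{-1/2},\qquad\sum_l|\omega_l|\le CN^{1/2},\qquad|\omega_{l+1}-\omega_l|\le CN^{-3/2}.$$
*Moreover,*
$$\kappa_3=\mathrm{sgn}(a)\frac{\lambda_3}{\lambda_2^{3/2}}\frac{s(x)}{\sqrt N}+O(N^{-1}),\qquad\kappa_4=\frac{\lambda_4\int K^4}{\lambda_2^2v(x)^2N}+O(N^{-3/2}).$$

*Proof of Lemma 3.1* Let $d_i=N\int_{(i-1)/N}^{i/N}K$ for $1\le i\le n$, and $d_i=0$ otherwise. Then
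$$N(g_n(t)-\mathbb Eg_n(t))=\sum_lb_le_l,\qquad b_l=\sum_ja_jd_{l+j}.$$
By (A3), $|K(y)|+|K'(y)|\le C_A(1+|x-y|)^{-A}$. Since $2^m\ge n^\alpha$, the restriction to $1\le i\le n$ changes the sequence $d$ by $O(1/N)$ in $\ell^1$. Hence
$$|d_i|\le C,\qquad\sum|d_i|\le CN,\qquad|d_{i+1}-d_i|\le C/N,\qquad\sum|d_{i+1}-d_i|\le C,$$
and $\sum d_i^r=N\int K^r+O(1)$. The sequence $b$ inherits the four displayed bounds, and
$$\sum_l|b_l-ad_l|\le C\sum_j|a_j|\min(|j|,N)\le C\sqrt N.$$
By (3.1) and $\sum_l|b_{l+h}-b_l|\le C|h|$, the $r$th cumulant of $\sum b_le_l$ equals
$$\lambda_r\sum_lb_l^r+O(1)=\lambda_ra^rN\int K^r+O(\sqrt N).$$
Standardizing gives the claims. For the lower bound, use $\sup|b_l|\ge\sum b_l^2/\sum|b_l|\ge c$. □

**Lemma 3.2** *Let $(\beta_j)$ be a real summable sequence, $T=\sum_j\beta_je_j$ and $Z=e^{\mathrm iT}$. Suppose that $|\beta_j|\le N$ for all $j$, and that $|\beta_j|\le\delta\le N^{-1/10}$ for $|j-l|\le N^{1/50}$. Then*
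$$\mathbb E[e_lZ]=\Big\{\sum_{r=1}^3\frac{\mathrm i^r}{r!}\mathrm{cum}(e_l,\underbrace{T,\dots,T}_r)+\vartheta_l\Big\}\mathbb EZ+O(N^{-10}),$$
*where $\vartheta_l$ is a continuous function of finitely many $\beta_j$ and $|\vartheta_l|\le CN^{1/25}\delta^4$.*

*Proof of Lemma 3.2* Put $q=[N^{1/100}]$, $R=200$ and $U_j=\sum_{|h-l|\le jq}\beta_he_h$. Define
$$X_0=e_l,\qquad X_j=(X_{j-1}-\mathbb EX_{j-1})(1-e^{-\mathrm iU_j})\quad(1\le j\le R).$$
Then $X_j$ depends only on the $e_h$ with $|h-l|\le jq$, and Hölder's inequality gives $\|X_j\|_2\le C(q\delta)^j$. We have the identity
$$\mathbb E[X_{j-1}Z]=\mathbb EX_{j-1}\,\mathbb EZ+\mathbb E[X_jZ]+\mathbb E[(X_{j-1}-\mathbb EX_{j-1})e^{-\mathrm iU_j}Z].$$
The variable $e^{-\mathrm iU_j}Z$ is a product of two unimodular factors, depending on the indices $h<l-jq$ and $h>l+jq$ respectively. Applying the mixing inequality on each side shows that the last term is $O(\rho(q))$. Summing over $j$,
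$$\mathbb E[e_lZ]=\Big(\sum_{j<R}\mathbb EX_j\Big)\mathbb EZ+O(N^{-10}).\tag{3.2}$$

Let $U=U_R$. Apply (3.2) also to the sequence $\beta$ set to zero outside $|h-l|\le Rq$. This leaves the $X_j$ unchanged. Since $|\mathbb Ee^{\mathrm izU}|\ge1/2$ for $0\le z\le1$, we obtain
$$\sum_{j<R}\mathbb EX_j=f_l(1)+O(N^{-10}),\qquad f_l(z)=\frac{\mathbb E[e_le^{\mathrm izU}]}{\mathbb Ee^{\mathrm izU}}.$$
Now $f_l(0)=0$, $f_l^{(r)}(0)=\mathrm i^r\mathrm{cum}(e_l,U,\dots,U)$, and $|f_l^{(4)}|\le C(q\delta)^4$ on $[0,1]$. Let $\vartheta_l$ be the remainder in the third-order Taylor formula for $f_l(1)$. By (3.1), replacing $U$ by $T$ in the three cumulants costs $O(N^{-10})$. □

**Lemma 3.3** *We have $\sup_z|P(S_n(t)\le z)-G(z)|\le CN^{-11/10}$, where*
$$G=\Phi-\frac{\kappa_3}6\Phi^{(3)}+\frac{\kappa_4}{24}\Phi^{(4)}+\frac{\kappa_3^2}{72}\Phi^{(6)}.$$

*Proof of Lemma 3.3* Let $f(u)=\mathbb Ee^{\mathrm iuS_n(t)}$. It suffices to consider $u\ge0$.

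*Step 1: $u\le N^{2/5}/C_0$.* Apply Lemma 3.2 with $\beta=u\omega$ and $\delta=C_0uN^{-1/2}$. Multiplying by $\mathrm i\omega_l$ and summing gives $f'=Qf+O(N^{-9})$, where $Q$ is continuous and
$$Q(u)=-u-\frac{\mathrm i\kappa_3}2u^2+\frac{\kappa_4}6u^3+O(N^{-7/5}u^4).$$
In this range $\mathrm{Re}\,Q\le-u/2$. Variation of constants therefore gives $f(u)=\exp(\int_0^uQ)+O(uN^{-9})$. Also $|\int_0^uQ+u^2/2|\le Cu^3N^{-1/2}\le u^2/4$. Expanding the exponential,
$$f(u)=e^{-u^2/2}\Big(1-\frac{\mathrm i\kappa_3u^3}6+\frac{\kappa_4u^4}{24}-\frac{\kappa_3^2u^6}{72}\Big)+O\big(N^{-7/5}ue^{-u^2/8}+uN^{-9}\big).\tag{3.3}$$

*Step 2: $N^{2/5}/C_0\le u\le N^{11/10}$.* We find a stretch of indices on which $u\omega_l$ is small and almost constant. Take $\delta=c_1N^{-1/10}$, with a fixed $c_1\le1/2$ so small that $\sup_l|u\omega_l|\ge\delta$. Let $l_0$ be the last index with $|u\omega_{l_0}|\ge\delta$. The increments of $u\omega_l$ are $O(N^{-2/5})$, so, with one fixed sign,
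$$u\omega_l=\pm\delta\,(1+O(N^{-1/20}))\qquad(|l-l_0|\le2N^{1/4}).$$

Let $I=\{l:|l-l_0|\le N^{1/4}\}$. For $0\le z\le1$, put $\beta_l(z)=zu\omega_l$ on $I$ and $\beta_l(z)=u\omega_l$ elsewhere. Let $T_z=\sum\beta_l(z)e_l$ and $\psi(z)=\mathbb Ee^{\mathrm iT_z}$. By Lemma 3.2 and (3.1), $\psi'=Q_1\psi+O(N^{-9})$, where, uniformly in $z$,
$$Q_1(z)=-\sum_{l\in I}u\omega_l\,\mathrm{Cov}(e_l,T_z)+O(|I|\delta^3)=-|I|\delta^2(z\lambda_2+o(1)).$$
For the second equality, $\mathrm{Cov}(e_l,T_z)=\pm\delta(z\lambda_2+o(1))$ unless $l$ is within $N^{1/50}$ of an end of $I$, in which case it is $O(\delta)$. Consequently
$$\mathrm{Re}\int_z^1Q_1\le-(1-z)|I|\delta^2\lambda_2/4.$$
Since $|I|\delta^2\ge cN^{1/20}$ and $|\psi(0)|\le1$, we get $|f(u)|=|\psi(1)|\le CN^{-9}$.

The main term of (3.3) is the Fourier-Stieltjes transform of $G$. Lemma A.1 with cutoff $N^{11/10}$ completes the proof. □

The remaining lemmas concern the wavelet alone. Put $\hat\phi(\xi)=\int\phi(x)e^{-2\pi\mathrm i\xi x}dx$ and
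$$Z_\xi(x)=\sum_k\phi(x-k)e^{-2\pi\mathrm i\xi(x-k)}=\sum_k\hat\phi(\xi+k)e^{2\pi\mathrm ikx}.$$
Each $Z_\xi$ is a unit vector in $L^2[0,1]$. We have $Z_0=1$, $|Z_{\xi+1}|=|Z_\xi|$ and $\int_0^1|Z_\xi(x)|^2d\xi=v(x)$.

**Lemma 3.4** *Suppose that (A3) holds. Let $P_\xi$ be the projection of $L^2[0,1]$ onto $Z_\xi$, and let $c_{jk}=\int\phi(x)\phi(x-j)\phi(x-k)dx$. Then*
$$2\pi w(\phi)=\sup_\xi\|dP_\xi/d\xi\|,\tag{3.4}$$
$$\int_0^1\gamma=\sum_{j,k}c_{jk}^2=\int_0^1\!\!\int_0^1\Big|\int_0^1Z_\xi Z_\eta\overline{Z_{\xi+\eta}}\,dx\Big|^2d\xi\,d\eta.\tag{3.5}$$
*If $\hat\phi$ has compact support, then, with $\xi_3=-\xi_1-\xi_2$,*
$$\gamma(x)=\iint\prod_{j=1}^3\hat\phi(\xi_j)\overline{Z_{\xi_j}(x)}\,d\xi_1d\xi_2.\tag{3.6}$$

*Proof of Lemma 3.4* Identify $f\in L^2(\mathbb R)$ with its fibres $\sum_k\hat f(\xi+k)e^{2\pi\mathrm ikx}$. The operator with kernel $E_0$ acts on the fibres as $P_\xi$. Multiplication by $x$ corresponds to $\frac{\mathrm i}{2\pi}\frac d{d\xi}$ on the Fourier side. Their commutator has kernel $(x-y)E_0(x,y)$ and acts on the fibres as $\frac{\mathrm i}{2\pi}dP_\xi/d\xi$. This proves (3.4).

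Expand $E_0(x,y)^3$ as a triple sum and integrate in $y$. Then use one summation index to unfold the integral over $x\in[0,1]$ to $\mathbb R$. This gives the first equality in (3.5). The same unfolding shows that the inner integral in (3.5) is $\sum c_{jk}e^{2\pi\mathrm i(j\xi+k\eta)}$, so Parseval's identity gives the second.

Finally, $E_0(x,\cdot)$ has Fourier transform $e^{-2\pi\mathrm i\xi x}\hat\phi(\xi)\overline{Z_\xi(x)}$, which gives (3.6). □

Divide the line into shells $R_0=[-1,1]$ and $R_d=\{2^{d-1}<|y|\le2^d\}$, $d\ge1$. For a measurable set $\mathcal S$, let $|\mathcal S|_d$ be the measure of $\mathcal S\cap R_d$, with $|\mathcal S|_{-1}=0$.

**Lemma 3.5** *Let $\mathcal S'\subset\mathcal S$. Consider the triples in $\mathcal S^3$ with sum zero that have an entry of largest modulus in $\mathcal S'$. Their measure $dy_1dy_2$ is at most $6\sum_d|\mathcal S'|_d(|\mathcal S|_d+|\mathcal S|_{d-1})$.*

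*Proof of Lemma 3.5* The second largest modulus is at least half the largest, so it lies in the same shell or the preceding one. There are six choices for the positions of these two entries. Any two entries parametrize the triples with Jacobian of modulus one. □

## 4 Proofs of the main results

*Proof of Theorem 2.1* Combine Lemmas 3.1 and 3.3 with $\sup|\Phi^{(3)}|=1/\sqrt{2\pi}$. For the last assertion, $\Phi^{(3)},\Phi^{(4)},\Phi^{(6)}$ are linearly independent, so $\sup|G-\Phi|\ge c|\kappa_4|$. Also, $\int E_0(x,y)^4dy$ is a positive continuous periodic function of $x$, so $|\kappa_4|\ge c/N$. □

*Proof of Theorem 2.2* Write $w=w(\phi)$ and $V=V(\phi)\ge1$. By (3.4),
$$1-|\langle Z_\eta,Z_{\xi+\eta}\rangle|^2=\|P_\eta-P_{\xi+\eta}\|^2\le\epsilon^2,\qquad\epsilon:=2\pi w|\xi|.$$
Since $Z_1\perp Z_0$, this implies $2\pi w\ge1$.

Suppose that $\epsilon\le1/(6\sqrt V)$. Taking $\eta=0$ shows that $Z_\xi=\zeta+r$, where $\zeta$ is a constant, $|\zeta|\ge1-\epsilon$ and $\|r\|_2\le\epsilon$. Therefore
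$$\Big|\int_0^1Z_\xi Z_\eta\overline{Z_{\xi+\eta}}\,dx\Big|\ge(1-\epsilon)^2-\int_0^1|r|\,|Z_\eta|\,|Z_{\xi+\eta}|\,dx.$$
By the Cauchy-Schwarz inequality, the integral of the last term over $\eta\in[0,1]$ is at most $\int_0^1|r|v\le\epsilon\sqrt V$. The left side thus has $\eta$-average at least $1-3\epsilon\sqrt V\ge1/2$.

These $\xi$ fill an interval of length $1/(6\pi w\sqrt V)<1$. The integrand in (3.5) is periodic, so $\int_0^1\gamma\ge1/(24\pi w\sqrt V)$. The bound on $B$ follows from
$$\int_0^1\gamma\le B(\phi)\int_0^1v^{3/2}\le B(\phi)\sqrt V.$$

For the last assertion, $\sum_kc_{0k}=\int\phi^2=1$, and at most $2L-1$ terms are nonzero. Hence $\sum_kc_{0k}^2\ge1/(2L-1)$. □

*Proof of Corollary 2.1* Apply Theorems 2.1 and 2.2. The interval $2^mJ$ eventually contains a full period of $s$, and $\{2^mt\}$ is equidistributed modulo 1 for almost every $t$. □

For the two constructions, fix a Meyer filter $M$. It is smooth, even and 1-periodic, with
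$$0\le M\le1,\qquad M=1\text{ on }[-\tfrac16,\tfrac16],\qquad M(y)^2+M(y+\tfrac12)^2=1.$$
Let $H(u)=M(u/2)$ for $|u|\le1$, and $H(u)=0$ otherwise. Then $H=1$ on $[-\frac13,\frac13]$, $H=0$ outside $(-\frac23,\frac23)$, $\sum_{\nu\in\mathbb Z}H(y-\nu)^2=1$, and $H(u)=\prod_{j\ge1}M(u/2^j)$.

*Proof of Theorem 2.3* The lower bound is Theorem 2.2. For the upper bound it suffices, for each $p=3^k$ with $k\ge2$, to construct $\phi$ with
$$w(\phi)\le Cp,\qquad 4/9\le v\le4,\qquad|\gamma|\le C/p.$$
We spread the spectrum over short intervals lying in many different octaves, so that few triples of frequencies sum to zero.

*Step 1: the filter.* Let $\mathcal B=\{\pm3^j:0\le j<k\}$. Form a set $\mathcal A$ from the even integers by adding $\mathcal B+2p\mathbb Z$ and removing $\mathcal B+p+2p\mathbb Z$. This set is symmetric and $2p$-periodic. It contains $0,\pm1,\pm2$, and exactly one of $\nu,\nu+p$ for each integer $\nu$. Put
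$$\mu(y)=\Big(\sum_{\nu\in\mathcal A}H(2y-\nu)^2\Big)^{1/2},\qquad F(y)=\prod_{j\ge1}\mu(y/2^j),\qquad\hat\phi(\xi)=F(p\xi).$$
Locally, $\mu$ equals $0$, $1$ or a single $H(2y-\nu)$. It is therefore smooth, with $|\mu'|\le C$. It is even and $p$-periodic, it equals 1 on $[-1,1]$, and $\mu(y)^2+\mu(y+p/2)^2=1$.

It follows that $F$ is smooth and even, $0\le F\le1$, and $|F'|\le C$. Moreover,
$$F(y+ph)=\mathbf 1\{h=0\}\qquad(|y|\le2,\ h\in\mathbb Z).\tag{4.1}$$
Indeed, if $h$ is $2^b$ times an odd number, the factor with $j=b+1$ vanishes.

For $|u|\le2/3$, define $G_\nu(u)=\mathbf 1_{\mathcal A}(\nu)F((\nu+u)/2)^2$. Then
$$F(y)^2=\sum_\nu H(y-\nu)^2G_\nu(y-\nu).\tag{4.2}$$
In particular, $G_\nu(u)=G_{\nu/2}(u/2)$ for even $\nu\in\mathcal A$.

*Step 2: in each residue class modulo $p$, the $G_\nu$ sum to 1, and at most two are not identically zero.* For the class of 0, (4.1) gives $G_\nu=\mathbf 1\{\nu=0\}$.

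Since 2 is a primitive root modulo every power of 3, each other class has a unique representative
$$\pm3^j2^e,\qquad0\le j<k,\quad0\le e<3^{k-j-1}.$$
By symmetry, take the plus sign. If $e\ge1$, the class does not meet $\mathcal B$, so its members in $\mathcal A$ are its even members. Halving $e$ times, we find that $G_\nu=0$ unless $\nu=2^e\nu'$ with $\nu'\equiv3^j\pmod{2p}$. In that case $G_\nu(u)=G_{\nu'}(u/2^e)$.

If $j=0$, then (4.1) gives $G_{\nu'}=\mathbf 1\{\nu'=1\}$. Thus each class prime to 3 contains one $\nu$ with $G_\nu\equiv1$, and all its other $G_\nu$ vanish.

If $j\ge1$, the integers $(\nu'\pm1)/2$ are prime to 3, and (4.2) gives
$$G_{\nu'}(u)=H\Big(\frac{u+1}2\Big)^2G_{(\nu'-1)/2}+H\Big(\frac{u-1}2\Big)^2G_{(\nu'+1)/2}.$$
As $\nu'$ runs through $3^j+2p\mathbb Z$, each of $(\nu'\pm1)/2$ runs through one class modulo $p$. By the case $j=0$, at most two $\nu'$ contribute, and their sum is $H(\frac{u+1}2)^2+H(\frac{u-1}2)^2=1$.

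*Step 3: orthonormality, variance and width.* By Step 2 and (4.2), $F$ has compact support and $\sum_hF(y+ph)^2=1$. Lemma A.2, with filter $\mu(p\xi)$, shows that $\phi$ satisfies (A3).

The last sum has at most four nonzero terms. It has exactly one when $y$ is within $1/3$ of an integer prime to 3, and such $y$ have density $4/9$. Hence $|Z_\xi(x)|\le2$ and $4/9\le v\le4$. As $F\ge0$, its derivative vanishes wherever $F$ does. Thus $\|\partial_\xi Z_\xi\|_2\le Cp$, and (3.4) gives $w(\phi)\le Cp$.

*Step 4: skewness.* The support $\mathcal S$ of $F$ lies within distance $2/3$ of the union of $\{0\}$ and the chains
$$\{2^e\nu':0\le e<3^{k-j-1}\},\qquad\nu'\text{ odd},$$
with at most four chains for each $j$. The $2/3$-neighborhood of a chain of length $\ell$ has total measure at most $4\ell/3$, and measure at most $C$ in each shell. Its shell measures therefore have $\ell^2$ norm at most $C\sqrt\ell$. By the triangle inequality,
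$$\Big(\sum_d|\mathcal S|_d^2\Big)^{1/2}\le C\sum_{j<k}3^{(k-j)/2}\le C\sqrt p.$$
By Lemma 3.5, the triples in $\mathcal S$ with sum zero have measure at most $Cp$. Rescaling in (3.6) gives $|\gamma(x)|\le8p^{-2}\cdot Cp$, as required. □

*Proof of Theorem 2.4* We deform Meyer's wavelet continuously until $\gamma(0)$ is negative.

*Step 1: the filters.* Let $D\ge7$ be an integer. Choose disjoint closed intervals $I_1,\dots,I_D\subset(\frac12,1)$, each of length at most $1/D$. In their interiors choose closed intervals $I_i'$ of total length at least $\frac12-\frac1D$. Choose $0<\epsilon\le1/D$ so that $[\frac12-\epsilon,\frac12+\epsilon]$ misses every dilate $2^jI_i$, $j\in\mathbb Z$. Take an integer $j_0$ with $2^{-j_0}\le\epsilon$, and put
$$\Omega=\bigcup_{i=1}^D\pm2^{-j_0-i}I_i\subset[-\epsilon,\epsilon].$$
Each orbit $\{2^ju:j\in\mathbb Z\}$ meets $\Omega$ at most once.

Let $\chi$ be smooth and even, with $0\le\chi\le1$, supported in $\Omega$ and equal to 1 on each $\pm2^{-j_0-i}I_i'$. Define a 1-periodic filter by
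$$M_\theta(u)=\cos(\theta\chi(u)),\qquad M_\theta(u+\tfrac12)=\sin(\theta\chi(u))\qquad(|u|\le\tfrac16),$$
with $M_\theta=M$ elsewhere. It satisfies the hypotheses of Lemma A.2. Put $\hat\phi_\theta(\xi)=\prod_{j\ge1}M_\theta(\xi/2^j)$.

*Step 2: the scaling functions.* Let $|u|<2/3$. If no $u/2^j$ with $j\ge1$ lies in $\Omega$, then $\hat\phi_\theta(u)=H(u)$. Otherwise let $z=u/2^j$ be the unique such point. Multiplying out the product gives
$$\hat\phi_\theta(u)=H(u)\cos(\theta\chi(z)),\qquad\hat\phi_\theta(u\pm2^{j-1})=H(u)\sin(\theta\chi(z))H(z\pm\tfrac12).\tag{4.3}$$
The second formula uses the fact that the orbits of $z\pm\frac12$ miss $\Omega$. In both cases, the squares of the values listed for $u$ sum to $H(u)^2$.

A class modulo 1 contains at most two such $u$. If it contains two, both have modulus greater than $1/3$, so any corresponding $j$ is at least 2. All the listed points are then distinct, by parity. Hence the listed squares in each class sum to 1.

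By Lemma A.2, all other values of $\hat\phi_\theta$ vanish. Since $\Omega$ is bounded away from zero, the integers $j$ are bounded. The functions $\hat\phi_\theta$ therefore have a common compact support, and each $\phi_\theta$ satisfies (A3). Also $|Z_\xi(x)|\le\sqrt6$.

By (3.6), $\gamma_\theta(0)$ is continuous in $\theta$. The value $\gamma_0(0)$ belongs to Meyer's wavelet and does not depend on $D$. It is positive, since the integrand in (3.6) is then nonnegative and equals 1 near the origin.

*Step 3: a negative value.* Fix $\theta=-\pi/4$ and let $D\to\infty$. Outside a set of $u$ of measure $O(1/D)$, formula (4.3) applies with $\chi(z)=1$. Also $H(z\pm\frac12)\to1/\sqrt2$ uniformly. Since $Z_\xi(0)=\sum_h\hat\phi_\theta(\xi+h)$, we have
$$\hat\phi_\theta(\xi)Z_\xi(0)\longrightarrow\Big(\frac12-\frac1{\sqrt2}\Big)H(\xi)\sum_hH(\xi+h)$$
boundedly and in measure on $[-\frac23,\frac23]$.

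Let $\mathcal S=\{\hat\phi_\theta\ne0\}$ and $\mathcal S'=\mathcal S\setminus[-\frac23,\frac23]$. The measure of $\mathcal S$ is at most 4. For each $j$, the set $[-\frac23,\frac23]\cap2^j\Omega$ has measure at most
$$\frac2D\sum_{i:\,j_0+i\ge j}2^{j-j_0-i}\le\frac4D.$$
Each shell meets boundedly many of the intervals $\pm2^{j-1}+[-\frac23,\frac23]$. Hence (4.3) gives $\sup_d|\mathcal S'|_d\le C/D$. By Lemma 3.5, the triples with an entry outside $[-\frac23,\frac23]$ contribute $O(1/D)$ to (3.6). Therefore
$$\gamma_{-\pi/4}(0)\longrightarrow\Big(\frac12-\frac1{\sqrt2}\Big)^3\gamma_0(0)<0.$$

Fix $D$ large. The intermediate value theorem gives $\theta\in(-\pi/4,0)$ with $\gamma_\theta(0)=0$. For a dyadic rational $t$, the number $2^mt$ is eventually an integer, so $s(2^mt)=0$. Theorem 2.1 completes the proof. □

## Appendix

**Lemma A.1** (Esseen's smoothing inequality; see [14]) *Let $F$ be a distribution function. Let $G$ have bounded variation and a bounded derivative, with $G(-\infty)=0$ and $G(\infty)=1$. If $f_F,f_G$ are their Fourier-Stieltjes transforms, then for every $T>0$,*
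$$\sup|F-G|\le C\int_{-T}^T\frac{|f_F(u)-f_G(u)|}{|u|}\,du+\frac CT\sup|G'|,$$
*where $C$ is an absolute constant.*

**Lemma A.2** (see [12, Chapters 5 and 6] and [13, Chapter 2]) *Let $m_0$ be smooth, real, even and 1-periodic. Suppose that $m_0=1$ near 0 and $m_0(\xi)^2+m_0(\xi+\frac12)^2=1$. Then $\hat\phi(\xi)=\prod_{j\ge1}m_0(\xi/2^j)$ is smooth and*
$$\sum_h\hat\phi(\xi+h)^2\le1\quad\text{for all }\xi.$$
*If equality holds everywhere, $\phi$ is a real scaling function of an orthonormal multiresolution analysis. If in addition $\hat\phi$ has compact support, then $\phi$ is a Schwartz function and satisfies (A3).*

The inequality holds pointwise because the squares of the products of the first $r$ factors sum to 1 over $h$ modulo $2^r$, and the remaining factors have modulus at most 1.

## References

1. Li, YM, Wei, CD, Xing, GD: Berry-Esseen bounds for wavelet estimator in a regression model with linear process errors. *Stat. Probab. Lett.* **81** (2011)
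2. Ding, L, Li, Y: The Berry-Esseen bounds of wavelet estimator for regression model whose errors form a linear process with a ρ-mixing. *J. Inequal. Appl.* (2016)
3. Tang, X, Wang, X, Wu, Y, Zhang, F: The Berry-Esseen bound of a wavelet estimator in non-randomly designed nonparametric regression model based on ANA errors. *ESAIM Probab. Stat.* **24**, 21-38 (2020)
4. El Alem, MK, Guessoum, Z, Tatachak, A, Sadki, O: On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications. arXiv:2509.15353 (2025)
5. Jirak, M: Berry-Esseen theorems under weak dependence. *Ann. Probab.* **44**, 2024-2063 (2016); Optimal nonuniform Berry-Esseen bound with sharp weak dependence. arXiv:2612.00524 (2026)
6. Götze, F, Hipp, C: Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* **64**, 211-239 (1983)
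7. Antoniadis, A, Grégoire, G, McKeague, IW: Wavelet methods for curve estimation. *J. Am. Stat. Assoc.* **89**, 1340-1353 (1994)
8. Tikhomirov, AN: On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790-809 (1980)
9. Albers, W, Bickel, PJ, van Zwet, WR: Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Stat.* **4**, 108-156 (1976)
10. Klartag, B, Sodin, S: Variations on the Berry-Esseen theorem. *Theory Probab. Appl.* **56**, 403-419 (2012)
11. Schur, I: Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* **140**, 1-28 (1911)
12. Daubechies, I: *Ten Lectures on Wavelets*. SIAM, Philadelphia (1992)
13. Hernández, E, Weiss, G: *A First Course on Wavelets*. CRC Press, Boca Raton (1996)
14. Petrov, VV: *Limit Theorems of Probability Theory*. Oxford University Press, Oxford (1995)
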